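# One Cycle or Arbitrarily Many: Conformists, Best Responders, and Unequal Samples in 2 × 2 Noncoordination Games

Claude

*Autonomous unpublished manuscript*

Kaniovski, Kryazhimskii, and Young (2000) studied learning by best responders, conformists, and nonconformists who all sample equally many past actions. We let the sample size vary across agents, independently of the rule they follow. The game is $2\times2$ with a unique, fully mixed equilibrium. Best responders form a majority, nonconformists are rarer than each equilibrium action, and conformists outnumber nonconformists, by however small a margin. If the equilibrium is not $(1/2,1/2)$, then for every $N$ some distribution on at most $2N+3$ sample sizes, including size one, gives the mean dynamics $N$ stable cycles. If the equilibrium is $(1/2,1/2)$, no distribution gives more than one cycle, and an explicit inequality decides whether play approaches the equilibrium or the cycle. When neither coordinate of the equilibrium is $1/2$, a sufficiently small conformist minority cannot create cycles with any common sample size, yet a suitable mixture of two sizes makes the probability of convergence zero. *Journal of Economic Literature* Classification Numbers: C62, C73, D83.

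*Key Words:* conformism; sampling dynamics; heterogeneous information; limit cycles; stochastic approximation.

## 1. INTRODUCTION

This paper asks how much cycling a few conformists can cause in a $2\times2$ game with a unique mixed equilibrium. If everyone best responds to a large sample of past play, behavior settles near the equilibrium (Kaniovski and Young, 1995). Kaniovski, Kryazhimskii, and Young (2000), henceforth KKY, showed that convergence survives a small admixture of conformists, unless some player mixes fifty-fifty in equilibrium. They gave all agents the same sample size and regarded this as a matter of convenience.

We show that this restriction matters. With two sample sizes, no positive bound on the share of conformists protects a generic game. With more sizes, the number of stable cycles is unbounded in every such game, with the single exception of matching pennies, where there is at most one cycle. Neither population nor any behavioral rule is given an informational advantage in our examples.

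Sampling dynamics with a distribution of sample sizes were studied by Oyama et al. (2015). The closest work on unequal samples is Arigapudi et al. (2025), who show that mixing small and large samples can stabilize miscoordination in coordination games. Like them, we use such a mixture to move a rest point away from Nash equilibrium. Their agents are best responders, and their two-action dynamics always converge. Vyas et al. (2026) combine optimizing and crowd-driven types in one population with exact information. They obtain convergence with two actions and cycles with more.

Section 2 describes the model and Section 3 illustrates the mechanism. Section 4 states the results, and Section 5 presents the tools. The longer proofs are in the Appendix.

## 2. THE LEARNING MODEL

Think of ticket inspectors and passengers, with the following payoffs.

| | Dodge the fare | Pay |
|---|---|---|
| **Inspect** | $3,\,-3$ | $-1,\,0$ |
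| **Do not inspect** | $0,\,1$ | $0,\,0$ |

Inspection pays if more than a quarter of the passengers dodge, and dodging pays if fewer than a quarter of the inspectors inspect. Some newcomers decide after hearing one anecdote, while others consult extensive records.

In general, a *noncoordination game* is a $2\times2$ game whose unique equilibrium is $(\beta,\alpha)\in(0,1)^2$. Label the actions so that Row prefers action 1 when Column uses action 1 with frequency above $\alpha$, and Column prefers action 1 when Row uses it with frequency below $\beta$. Ties go to action 1. We call the game *matching pennies* if $\alpha=\beta=1/2$.

In each period one Row agent and one Column agent act independently. An agent is

- a *best responder* with probability $1-\epsilon$, and replies optimally to a sample of the other population's past actions;
- a *conformist* with probability $\epsilon(1-\delta)$, and follows the majority in a sample from her own population;
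- a *nonconformist* with probability $\epsilon\delta$, and follows the minority in such a sample.

Our only change to the model of KKY is that the sample size is drawn from a finitely supported distribution $\mu$ on $\{1,3,5,\dots\}$. The same $\mu$ applies to all three rules and both populations. Sampling is without replacement, and the initial history is long enough for every sample to be feasible. The initial state is *rich* if both agents use both actions with positive probability in the first period.

Throughout we retain the hypotheses of KKY's Theorem 2:
$$
0<\epsilon<1/2,\qquad \epsilon\delta<\min(\alpha,\beta,1-\alpha,1-\beta). \tag{1}
$$

Let $X^t,Y^t$ be the frequencies of action 1 up to time $t$. We use the coordinates $(x,y)=(2X-1,2Y-1)$ on $K=[-1,1]^2$, and put
$$
A=2\beta-1,\qquad B=2\alpha-1,\qquad p=1-\epsilon,\qquad \kappa=\epsilon(1-2\delta).
$$
Thus $\kappa$ is the excess of conformists over nonconformists. By (1), $|\kappa|<p$ and $|A|,|B|<p+\kappa\le1$.

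A *response with threshold* $c\in(-1,1)$ is a polynomial
$$
\varphi_s(z)=2\Pr\{\mathrm{Bin}(s,\tfrac{1+z}2)\ge k_s\}-1,\qquad \tfrac{1+c}2s\le k_s\le\tfrac{1+c}2s+1,
$$
with $k_s$ an integer. Code action 1 as $+1$ and action 2 as $-1$. Up to $O(1/t)$, the expected actions of Row and Column best responders with sample size $s$ are $P_s(y)$ and $-R_s(x)$, where $P_s$ and $R_s$ are responses with thresholds $B$ and $A$. Conformists use the response $S_s$ with threshold $0$. It is odd, and
$$
S_s'(z)=c_s(1-z^2)^{(s-1)/2},\qquad c_s=\frac{s}{2^{s-1}}\binom{s-1}{(s-1)/2}\sim\sqrt{2s/\pi}. \tag{2}
$$
All three responses are the identity when $s=1$.

Let $P,R,S$ be their averages under $\mu$, and let $F(z)=z-\kappa S(z)$. The mean dynamics are
$$
\dot x=g_1(x,y)=pP(y)-F(x),\qquad \dot y=g_2(x,y)=-pR(x)-F(y). \tag{3}
$$
The square $K$ is positively invariant, and
$$
\operatorname{div}g=\kappa[S'(x)+S'(y)]-2. \tag{4}
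$$
A *cycle* is a nonconstant periodic orbit of (3) in $K$, and *stable* means orbitally asymptotically stable. The *limit set* $L$ of the learning process is the set of accumulation points of $(x^t,y^t)$.

## 3. AN ILLUSTRATION OF THE LEARNING PROCESS

Take first a common sample size, with $\alpha,\beta\ne1/2$. If $\epsilon$ is small, there are no cycles whatever that size is (Proposition 2 in the Appendix). Small samples make (4) negative everywhere. Large samples make it positive near the lines $X=1/2$ and $Y=1/2$, but they also draw play toward the equilibrium, which is off those lines.

A mixture escapes both arguments, as the following informal calculation suggests. In the inspection game without conformists, let half of the agents observe one action and the rest observe very many. Consider the state $X=1/2$, $Y=1/4$. Informed passengers pay and half of the uninformed ones dodge, which reproduces $Y=1/4$. Informed inspectors are nearly indifferent. If three quarters of them inspect, together with a quarter of the uninformed ones, then $X=1/2$ is reproduced too.

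Play can therefore rest on the line $X=1/2$, although neither equilibrium probability is near $1/2$. Now add a few conformists. Those with large samples react sharply when $X$ crosses this line, and the rest point loses its stability.

## 4. THE MAIN RESULTS

The first theorem makes the illustration precise.

**Theorem 1.** *Assume* (1), *$\delta<1/2$, and $\epsilon<\min(|\alpha-1/2|,|\beta-1/2|)$. Let $\mu$ put weight $W$ on an odd size $s$ and weight $1-W$ on size one. There is $w\in(0,1)$ with the following properties.*

(a) *There are weights $W_s\to w$ such that, for all large $s$ and $W=W_s$, the process converges with probability zero from every initial state.*

(b) *There are $\Delta>0$ and an open interval $I\ni w$ such that, for all large $s$, all $W\in I$, and every rich initial state, $L$ has diameter at least $\Delta$ with positive probability.*

Part (b) shows that oscillations persist over a fixed range of weights and do not shrink as $s$ grows. Our main result is that further sample sizes can produce any number of cycles.

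**Theorem 2.** *Assume* (1) *and $\delta<1/2$.*

(a) *Let $(\beta,\alpha)\neq(1/2,1/2)$. For every $N$ there is a distribution $\mu$ on at most $2N+3$ sample sizes for which* (3) *has at least $N$ stable cycles. From every rich initial state, each of them equals $L$ with positive probability.*

(b) *For every odd $m\ge3$ there are $\epsilon_m>0$ and a nonempty open set of games for which, if $\epsilon<\epsilon_m$, the conclusion of* (a) *holds with all sample sizes at least $m$.*

Part (a) allows $\delta=0$ and arbitrarily small $\epsilon$. Its proof uses samples of size one, but part (b) shows that the phenomenon also occurs without them. The excluded game is a true exception.

**Theorem 3.** *Let $\alpha=\beta=1/2$, $0<\epsilon<1/2$, and $\delta<1/2$. For any $\mu$, put $\bar c=\sum_s\mu(s)c_s$.*

(a) *If $\kappa\bar c\le1$, there are no cycles, and $(X^t,Y^t)\to(1/2,1/2)$ with probability one from every initial state.*

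(b) *If $\kappa\bar c>1$, there is exactly one cycle. It is stable, and it equals $L$ with probability one from every initial state.*

For matching pennies with a large common sample size, KKY's Theorem 2(b) excludes convergence to the rest point. Theorem 3 identifies the limit and the critical sample size, which is asymptotic to $\pi/(2\kappa^2)$ as $\kappa\to0$. For instance, when $\epsilon=0.4$ and $\delta=0$, play cycles exactly when $s\ge11$.

If $\delta\ge1/2$, then (4) is negative and Bendixson's criterion excludes cycles, as in KKY. This completes the classification.

**Corollary.** *Fix a noncoordination game and $\epsilon,\delta$ satisfying* (1). *The supremum over $\mu$ of the number of stable cycles is*
$$
\begin{cases}
0&\text{if }\delta\ge1/2,\\
1&\text{if }\delta<1/2\text{ and }\alpha=\beta=1/2,\\
\infty&\text{otherwise.}
\end{cases}
$$

The distribution in Theorem 2 is tailored to the game and to $\epsilon,\delta,N$. Its cycles are small, and we give no bound on its largest sample size. They are detected by strict inequalities, so $N$ stable cycles remain after sufficiently small changes in $\epsilon$, $\delta$, and the weights.

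## 5. MATHEMATICAL ANALYSIS AND A PROPERTY OF GAUSSIAN MIXTURES

Two lemmas connect the process to (3). Call a nonempty compact set $E\subset K$ *trapping* if it is positively invariant and the flow, at some time $T>0$, maps it into its interior relative to $K$.

**Lemma 1.** (i) *With probability one, $L$ is nonempty, compact, and invariant under* (3), *and if it meets the basin of a stable cycle it equals that cycle.*

(ii) *From a rich initial state, each trapping set contains $L$ with positive probability, and each stable cycle equals $L$ with positive probability.*

**Lemma 2.** *Let $D$ be a compact subset of $(-1,1)^2$ on which $\operatorname{div}g>0$. The probability that $(x^t,y^t)\in D$ for all large $t$ is zero.*

Lemma 1 is standard (Benaïm, 1999). Lemma 2 is a nonconvergence result in the spirit of Pemantle (1990). We prove it by a discrete form of Liouville's volume argument, which does not require isolated rest points.

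To build cycles we perturb a Hamiltonian system and compute the energy gained in one revolution. This is the method of Pontryagin (1934), used for Liénard equations by Lins et al. (1977). In those equations the damping can be chosen freely. Here, by (2) and (4), each large sample size contributes a nearly Gaussian bump to the divergence. All the bumps have the same center and positive weights, so their sum is monotone on each side of that center. The next lemma shows that, for orbits centered elsewhere, these constraints place no restriction on the energy gained at finitely many radii.

**Lemma 3.** *Let $0<r_1<\dots<r_{2N}<1$, and let $M_1,\dots,M_{2N}$ be real. There is a function*
$$
G(z)=d_0+\sum_{j=1}^{k}d_je^{-\lambda_jz^2},\qquad k\le2N,
$$
*with $d_0$ real and $d_j,\lambda_j>0$ for $j\geq 1$, such that*
$$
M(r)=\int_{-r}^rG(1+u)\sqrt{r^2-u^2}\,du
$$
*satisfies $M(r_i)=M_i$ for every $i$.*

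*Proof.* Without the bound on $k$, the attainable vectors $(M(r_i))_i$ form a convex cone in $\mathbb R^{2N}$. By Carathéodory's theorem for cones, it suffices to show that this cone is the whole space.

Otherwise it lies in a closed half-space. Then there is a nonzero vector $(a_i)$ such that
$$
J(G)=\int_{-1}^1G(1+u)\psi(u)\,du,\qquad \psi(u)=\sum_ia_i\sqrt{(r_i^2-u^2)^+},
$$
satisfies $J(1)=0$ and $J(e^{-\lambda z^2})\ge0$ for all $\lambda>0$. Since $\psi$ is even, $J(z)=J(1)=0$. Now use the classical identity (see Schoenberg, 1938)
$$
z=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\lambda z^2})\lambda^{-3/2}\,d\lambda,\qquad z\ge0.
$$
By Fubini's theorem, $\int_0^\infty J(e^{-\lambda z^2})\lambda^{-3/2}d\lambda=0$. The integrand is continuous and nonnegative, so $J(e^{-\lambda z^2})=0$ for all $\lambda\ge0$.

These functions span a dense subspace of $C[0,2]$ by the Stone–Weierstrass theorem. Hence $\psi=0$. But $\psi$ is nonzero just below the largest $r_i$ with $a_i\neq0$, a contradiction. ∎

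The next lemma realizes $G$ within the learning model. Its two equations describe a rest point just to the right of $(0,B)$, when a share $w$ of the agents have very large samples and the others have samples of size $m$.

**Lemma 4.** *Let $A\le0$, $B<0$, and let $m$ be odd with $0<\kappa c_m\le1$. Suppose that $w\in(0,1)$ and $\theta\in(-1,1)$ solve*
$$
p[(1-w)R_m(0)+w]+\kappa[w-(1-w)S_m(B)]+B=0, \tag{5}
$$
$$
p[(1-w)P_m(B)+w\theta]+\kappa w=0. \tag{6}
$$
*Then for every $N$, some $\mu$ on at most $2N+3$ sizes, all at least $m$, gives* (3) *at least $N$ stable cycles.*

In matching pennies the rest point cannot be moved off the center, and we have an upper bound instead.

**Lemma 5.** *If $A=B=0$ and $\kappa\bar c>1$, then the origin is the only rest point of* (3) *in $K$, and there is at most one cycle.*

The proof follows Liénard's (1928) idea of comparing the energy balance on two nested cycles. Since both of our equations have nonlinear damping, we make the comparison through a differential form defined separately on several regions.

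## APPENDIX

The quarter turn $(x,y)\mapsto(y,-x)$ carries (3) into a system of the same form. It replaces $(P(z),R(z))$ by $(-R(-z),P(z))$, and hence $(A,B)$ by $(B,-A)$. Except in matching pennies, we may therefore assume that
$$
A\le0,\qquad B=-b<0. \tag{A1}
$$

We use the following consequence of degree theory twice. If continuous maps converge locally uniformly to a smooth map having a zero with nonsingular Jacobian, then they have zeros converging to that zero.

Let $\mathcal N$ be the standard normal distribution function, and put $\Psi_c(\xi)=2\mathcal N(\xi/\sqrt{1-c^2})-1$.

**Proposition 1.** *Let $\varphi_s$ be responses with threshold $c$. As $s\to\infty$:*

(i) *$\varphi_s(z)-\operatorname{sgn}(z-c)$ and $\varphi_s'(z)$ are exponentially small in $s$, uniformly for $z\in[-1,1]$ bounded away from $c$.*

(ii) *$\varphi_s(c+\xi/\sqrt s)\to\Psi_c(\xi)$ and $s^{-1/2}\varphi_s'(c+\xi/\sqrt s)\to\Psi_c'(\xi)$, locally uniformly in $\xi$. Also $\varphi_s(z_s)\to\pm1$ if $\sqrt s(z_s-c)\to\pm\infty$.*

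(iii) *$\max_{[-1,1]}\varphi_s'=O(\sqrt s)$.*

*Proof.* We have $\varphi_s'(z)=s\Pr\{\mathrm{Bin}(s-1,\frac{1+z}2)=k_s-1\}$. Part (i) follows from Hoeffding's inequality. Part (ii) follows from the central and local limit theorems and monotonicity. For (iii), apply Stirling's formula at the maximizer $\frac{1+z}2=\frac{k_s-1}{s-1}$. ∎

The next statement is a variant of KKY's Lemma 6 that is uniform in $s$.

**Proposition 2.** *If $\alpha,\beta\neq1/2$, there is $\epsilon_0>0$ such that* (3) *has no cycle when $\epsilon<\epsilon_0$ and $\mu$ is concentrated on one size $s$.*

*Proof.* Put
$$
H=\int_A^x(R(z)+B)\,dz+\int_B^y(P(z)-A)\,dz.
$$
Then $\dot H=-(R(x)+B)(x-A)-(P(y)-A)(y-B)+O(\epsilon)$. As $s\to\infty$ and $\epsilon\to0$, both $H$ and $-\dot H$ converge uniformly to
$$
|x-A|+B(x-A)+|y-B|-A(y-B),
$$
which is positive except at $(A,B)$. On a cycle, $\dot H=0$ where $H$ is largest. Thus $\max H\to0$ on cycles, and they shrink to $(A,B)$. But (4) is negative on a fixed disc about that point for large $s$.

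Bendixson's criterion therefore excludes cycles for $s\ge s_1$ and $\epsilon<\epsilon_1$, with suitable $s_1,\epsilon_1$. For $s<s_1$, (4) is negative on all of $K$ once $\epsilon$ is small. ∎

**Proof of Lemma 1.** With $z^t=(x^t,y^t)$ we have
$$
z^{t+1}=z^t+t^{-1}[g(z^t)+U^{t+1}+O(1/t)],
$$
where the $U^t$ are bounded martingale differences. The limit set of such a process is almost surely internally chain transitive for (3). Such a set is compact and invariant, and it lies in any attractor whose basin it meets (Benaïm, 1999, Sections 4 and 5). This gives (i).

For (ii), we follow the argument of Benaïm's Theorem 7.3. Let $E$ be trapping, with time $T$, and interpolate the process on the time scale $\sum1/t$. Take a large $t_0$. By Doob's inequality, all partial sums of $\sum_{t\ge t_0}t^{-1}U^{t+1}$ are $O(t_0^{-1/2})$ with conditional probability at least $1/2$.

On this event, Gronwall's inequality keeps the process uniformly close to the flow over each interval of length $T$. So if it starts in $E$, it is in $E$ after every multiple of $T$. The tracking error tends to zero almost surely and $E$ is positively invariant, whence $L\subset E$.

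A sample that is feasible initially remains feasible forever. From a rich state, every finite sequence of action pairs thus has positive probability, and so does $\{z^{t_0}\in E\}$ for large $t_0$. Finally, a stable cycle has a trapping neighborhood inside its basin, and (i) applies. ∎

**Proof of Lemma 2.** Let $\pi_t,\chi_t$ be the probabilities that Row and Column choose action 1 at time $t$. They are mixtures of hypergeometric probabilities, hence polynomials in $(x,y)$ of bounded degree. Their coefficients converge to those of $[1+pP(y)+\kappa S(x)]/2$ and $[1-pR(x)+\kappa S(y)]/2$.

Index states by the counts $(i,j)$ of action 1. For large $t$, the transition probabilities into a state $(i,j)$ lying in $D$ at time $t+1$ sum to
$$
[\pi_t\chi_t](i-1,j-1)+[\pi_t(1-\chi_t)](i-1,j)+[(1-\pi_t)\chi_t](i,j-1)+[(1-\pi_t)(1-\chi_t)](i,j).
$$
Adjacent states are $2/t+O(t^{-2})$ apart. By Taylor's formula, this sum equals
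$$
1-\frac2t(\partial_x\pi_t+\partial_y\chi_t)+O(t^{-2})=1-\frac{2+\operatorname{div}g+o(1)}t\le1-\frac{2+\eta}t
$$
for some $\eta>0$, uniformly on $D$.

Fix a large $t_0$. Let $m_t$ be the maximum over $(i,j)$ of the probability of staying in $D$ from $t_0$ to $t$ and ending at $(i,j)$. The bound above gives $m_{t+1}\le(1-(2+\eta)/t)m_t$, so $m_t=O(t^{-2-\eta})$. Only $t^2$ states can be reached at time $t$. The probability of staying in $D$ therefore tends to zero. Take the union over $t_0$. ∎

**Proof of Lemma 4.** Choose radii $r_i$ and a function $G$ as in Lemma 3, with distinct $\lambda_j$ and $M(r_i)=(-1)^{i+1}$. Fix $\bar r\in(r_{2N},1)$. These choices stay fixed while an integer $n$ tends to infinity. Put $\zeta=n^{-1/2}$.

*Step 1: the distribution.* We use the following sizes and weights.

| Sample size | Weight |
|---|---|
| $\sigma=2n^3+1$ | $W$ |
| $s_j=2\lfloor\lambda_jn^2\rfloor+1$, $\ 1\le j\le k$ | $\zeta d_j/c_{s_j}$ |
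| $s_0=2n+1$ | $h/c_{s_0}$ |
| $m$ | the remainder, $\omega$ |

Set $x^*=1/n$ and $y^*=B+\xi/\sqrt\sigma$. We determine $(W,\xi,h)$ from
$$
g_2(x^*,y^*)=0,\qquad g_1(x^*,y^*)=0,\qquad \kappa[\omega(c_m+S_m'(y^*))+h]=2+\kappa\zeta d_0. \tag{A2}
$$
The weights on $s_0,\dots,s_k$ tend to zero. Since $\sqrt\sigma x^*\to\infty$ and $A\le0$, both $R_\sigma(x^*)$ and $S_\sigma(x^*)$ tend to $1$. Also $S_\sigma(y^*)\to-1$.

Hence the equations (A2) converge locally uniformly to (5) and (6), with $(W,\Psi_B(\xi))$ in place of $(w,\theta)$, and to
$$
\kappa[(1-W)(c_m+S_m'(B))+h]=2.
$$
The limit system has a solution $(w,\xi^*,h^*)$ with $\Psi_B(\xi^*)=\theta$. Here $h^*>0$, because $\kappa S_m'(B)\le\kappa c_m\le1$. Up to signs, its Jacobian is triangular with the nonzero diagonal entries
$$
p(1-R_m(0))+\kappa(1+S_m(B)),\qquad pw\Psi_B'(\xi^*),\qquad\kappa.
$$
So (A2) has solutions converging to $(w,\xi^*,h^*)$. For large $n$ all the weights are positive.

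*Step 2: local estimates.* Let $\rho=(1-w)R_m'(0)$ if $A<0$, and $\rho=(1-w)c_m+h^*$ if $A=0$. In both cases $\rho>0$. Put
$$
\Pi=\sqrt\sigma\,w\Psi_B'(\xi^*),\qquad\Lambda=\sqrt{\Pi/\rho},\qquad\Omega=p\sqrt{\Pi\rho}.
$$
Both $\Lambda$ and $\Omega$ have order $n^{3/4}$. Introduce coordinates by
$$
x=\frac{1+u}n,\qquad y=y^*+\frac v{n\Lambda}.
$$
All estimates below are uniform on the disc $u^2+v^2\le\bar r^2$.

On this disc, $\sqrt\sigma(y-y^*)=O(n^{-1/4})$. By Proposition 1(iii), sizes other than $\sigma$ contribute $O(1)$ to $P'$. Proposition 1(ii) then gives
$$
P'(y)=\Pi(1+o(1)). \tag{A3}
$$
By (2),
$$
S'(x)=\omega S_m'(x)+h(1-x^2)^n+\zeta\sum_{j=1}^kd_j(1-x^2)^{\lfloor\lambda_jn^2\rfloor}+Wc_\sigma(1-x^2)^{n^3}.
$$
The first two terms sum to $\omega c_m+h+O(1/n)$. The last is $O(n^{3/2}e^{-n(1-\bar r)^2})$. Consequently
$$
S'(x)=\omega c_m+h+\zeta[G(1+u)-d_0+o(1)]. \tag{A4}
$$
Since $B\neq0$, Proposition 1(i) gives $S'(y)=\omega S_m'(y^*)+o(\zeta)$. Put $q=1-\kappa\omega S_m'(y^*)$, which is bounded. The third equation of (A2) now yields
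$$
F'(x)=-q-\kappa\zeta[G(1+u)+o(1)],\qquad F'(y)=q+o(\zeta). \tag{A5}
$$
Finally,
$$
R'(x)=\rho+o(1). \tag{A6}
$$
For $A<0$ this follows from Proposition 1(i). For $A=0$ it follows from (A4), since then $R=S$.

*Step 3: the energy balance.* Define
$$
U(u)=\frac{n\Lambda p}\Omega[R(x)-R(x^*)],\qquad V(v)=\frac{np}\Omega[P(y)-P(y^*)].
$$
By (A3) and (A6), $U(u)=u(1+o(1))$ and $V(v)=v(1+o(1))$. Put
$$
H(u,v)=\int_0^uU+\int_0^vV+\frac q\Omega uv,\qquad\Gamma(u)=\int_0^uG(1+z)\,dz,\qquad\nu=\frac{\kappa\zeta}\Omega.
$$
Let $\tau$ be time multiplied by $\Omega$. Since $(x^*,y^*)$ is a rest point, (A5) turns (3) into
$$
\frac{du}{d\tau}=H_v+\nu[\Gamma(u)+o(1)],\qquad\frac{dv}{d\tau}=-H_u+o(\nu).
$$
The Hamiltonian terms cancel exactly in $dH/d\tau$. Since $\nabla H\to(u,v)$,
$$
\frac{dH}{d\tau}=\nu[u\Gamma(u)+o(1)]. \tag{A7}
$$

The rescaled field converges uniformly to $(v,-u)$. For $r$ in a neighborhood of $[r_1,r_{2N}]$, the solution from $(0,r)$ therefore converges to $(r\sin\tau,r\cos\tau)$ on bounded time intervals. It first returns to the positive $v$-axis, transversally, at time $2\pi+o(1)$ and at a point $(0,T(r))$. Integrating (A7) and then integrating by parts,
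$$
\frac{H(0,T(r))-H(0,r)}\nu\to\int_0^{2\pi}r\sin\tau\,\Gamma(r\sin\tau)\,d\tau=\int_0^{2\pi}r^2\cos^2\tau\,G(1+r\sin\tau)\,d\tau=2M(r).
$$
The function $H(0,v)$ is strictly increasing for $v>0$. For large $n$, then, $T(r_i)-r_i$ has the sign $(-1)^{i+1}$.

The field is polynomial, so $T$ is analytic, and it is increasing. Thus $T(r)-r$ has finitely many zeros in each interval $(r_{2i-1},r_{2i})$, and at one of them it changes from positive to negative. That zero gives a stable cycle. The $N$ intervals give $N$ distinct cycles. ∎

**Proof of Lemma 5.** Here $P=R=S$, so the quarter turn is a symmetry of (3). Since $\bar c>1$, $S$ is strictly concave on $[0,1]$, and $F$ is strictly convex there. Moreover $F(0)=0$, $F'(0)<0$, and $F(1)>0$. So there is $z_0\in(0,1)$ with $F<0$ on $(0,z_0)$ and $F,F'>0$ on $(z_0,1]$.

Put $a=SF$, an even function, and $H=\int_0^xS+\int_0^yS$. Then
$$
\dot H=-a(x)-a(y). \tag{A8}
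$$

*Step 1: rest points.* A nonzero rest point can be rotated so that $x>0$ and $x\ge|y|$. Then $y=-pS(x)+\kappa S(y)<0$, because $\kappa<p$. It follows that $|y|>pS(x)$, while $x=pS(y)+\kappa S(x)<\kappa S(x)$. This contradicts $x\ge|y|$.

*Step 2: the position of a cycle.* Every cycle surrounds the origin. Its image under the quarter turn is a cycle enclosing the same area, so the two coincide.

A cycle avoids the boundary of $K$. Indeed, at a point with $x=1$ it would have $g_1=0$, forcing $y=1$. It would then need $g_2=0$ as well, contrary to Step 1.

By (A8), a cycle cannot lie in $[-z_0,z_0]^2$, where $\dot H>0$ except at nine points. By symmetry, its rightmost point has $x>z_0$.

In the open square, the set $\{g_1=0,\ x>0\}$ is the smooth graph $y=S^{-1}(F(x)/p)$ over an interval containing $(0,z_0]$. The field on this graph is vertical and nonzero. A cycle meets a transversal arc at most once, so it meets this one only at its rightmost point. The case $x<0$ is symmetric. Hence the connected arc $\{g_1=0,\ |x|\le z_0\}$, which contains the origin, lies strictly inside every cycle.

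*Step 3: an integral identity.* Suppose that two cycles bound a closed annulus $\mathcal A$. With $a^+=\max(a,0)$, define
$$
Q(x,y)=\begin{cases}\dfrac{a(x)+a^+(y)}{g_1(x,y)}&\text{if }|x|\le z_0,\\[2mm] F(y)/p&\text{if }|x|>z_0,\ |y|>z_0,\\[1mm] 0&\text{if }|x|>z_0,\ |y|\le z_0.\end{cases}
$$
By Step 2 the denominator does not vanish on $\mathcal A$. The formulas agree on their common boundaries, so $Q$ is Lipschitz near $\mathcal A$. We claim that
$$
Q(x,y)g_1(x,y)+Q(y,-x)g_2(x,y)=a(x)+a(y).
$$
If $\min(|x|,|y|)\le z_0$, this follows directly from $g_2(x,y)=g_1(y,-x)$. Otherwise the left side is $[F(y)g_1-F(x)g_2]/p$, in which the terms $F(x)F(y)$ cancel.

By (A8), the form $Q(x,y)\,dx+Q(y,-x)\,dy$ thus has integral zero around each cycle. Green's theorem and the symmetry of $\mathcal A$ give
$$
\iint_{\mathcal A}\partial_yQ\,dx\,dy=0. \tag{A9}
$$

*Step 4: the sign of the integrand.* Where $|x|>z_0$, the derivative $\partial_yQ$ is zero or equals $F'(y)/p>0$. Where $0<|x|<z_0$ and $|y|<z_0$, it equals $-pa(x)S'(y)/g_1^2>0$.

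Since $Q(-x,-y)=-Q(x,y)$, it remains to consider $|x|<z_0<y$. There, with omitted arguments equal to $y$,
$$
g_1^2\,\partial_yQ=pS^2F'-F(x)(S'F+SF')-pa(x)S'. \tag{A10}
$$
The term $-pa(x)S'$ is nonnegative. Convexity gives $0<F\le yF'$. The tangent line to $F$ at $y$ gives
$$
|F(x)|=-F(|x|)\le yF'-F=\kappa(S-yS').
$$
Therefore
$$
|F(x)|(S'F+SF')\le\kappa(S-yS')(S+yS')F'\le\kappa S^2F'<pS^2F',
$$
and (A10) is positive.

Thus $\partial_yQ\ge0$ almost everywhere in $\mathcal A$. The inequality is strict almost everywhere in $\mathcal A\cap\{|x|<z_0\}$, which has positive area. This contradicts (A9). ∎

**Proof of Theorem 1.** Assume (A1). Now $A<0$ and $b>2\epsilon$. Define
$$
w=\frac{b(1-\kappa)}{p+\kappa-\kappa b},\qquad\theta_0=\frac{(1-w)b}w=\frac{p+\kappa-b}{1-\kappa}. \tag{A11}
$$
Since $b<p+\kappa$, we have $w\in(0,1)$ and $\theta_0>0$. Also
$$
p+\kappa-b<1-2\epsilon=(1-\epsilon)(1-\epsilon/p)\le(1-\kappa)(1-\kappa/p).
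$$
Hence $\theta_0<1-\kappa/p$, and so
$$
v_\pm:=pw(1\mp\theta_0)>\kappa w. \tag{A12}
$$
Put $\eta=y+b$, $\ell=p(1-w)$, and $q=1-\kappa(1-w)$, so that $qb=(p+\kappa)w$. As $s\to\infty$ and $W\to w$, the field tends to
$$
\begin{aligned}
\dot x&=pw(\operatorname{sgn}\eta-\theta_0)+\kappa w\operatorname{sgn}x+\ell\eta-qx,\\
\dot\eta&=-\ell x-q\eta+Z,
\end{aligned} \tag{A13}
$$
away from the discontinuities, where
$$
Z=pw[1-\operatorname{sgn}(x-A)]+\kappa w[1+\operatorname{sgn}(\eta-b)]\ge0.
$$
Any limit of rest points is a zero of (A13), with $\operatorname{sgn}0$ allowed to take any value in $[-1,1]$.

Consider such a zero. If $x<0$, then $\eta>0$, and (A12) gives $\dot x>0$, which is impossible. If $x\ge0$, then $q\eta\le2\kappa w<qb$. Hence $Z=0$ and $q\eta=-\ell x$. For $x>0$, (A12) then gives $\dot x<0$. Therefore all rest points converge to $(x,\eta)=(0,0)$.

(a) At $x=0$, $\eta=\xi/\sqrt s$, the two components of the field converge, locally uniformly in $(W,\xi)$, to
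$$
p[W\Psi_B(\xi)-(1-W)b]\qquad\text{and}\qquad(p+\kappa-\kappa b)(w-W).
$$
This map has a nondegenerate zero at $(w,\Psi_B^{-1}(\theta_0))$. So we can choose $W_s\to w$ and bounded $\xi_s$ such that $(0,\xi_s/\sqrt s)$ is a rest point.

Let $(x_s,\eta_s)$ be any rest points for these weights. Near $(0,0)$, the partial derivatives of $g_2$ converge uniformly to $-\ell$ and $-q$. Hence
$$
\eta_s-\xi_s/\sqrt s=-(\ell/q+o(1))x_s.
$$
If $\sqrt s\,x_s\to\pm\infty$ along a subsequence, then $\sqrt s\,\eta_s\to\mp\infty$. The value of $g_1$ would tend to $pw(\mp1-\theta_0)\pm\kappa w$, which is nonzero by (A12). So $\sqrt s\,x_s$ is bounded, and $S_s'(x_s)\to\infty$.

For large $s$, the compact set of rest points is thus interior, and (4) is positive on a compact neighborhood of it. By Lemma 1(i), the process can converge only to a rest point. By Lemma 2, this has probability zero.

(b) Near $(0,0)$ we have $Z=0$. Follow (A13) from $(-r,0)$, and rescale $x$, $\eta$, and time by $r$, $r^2$, and $r$. As $r\to0$, the equations become
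$$
\dot x=\pm v_\pm+\kappa w\operatorname{sgn}x\quad\text{for }\pm\eta>0,\qquad\dot\eta=-\ell x.
$$
Their orbits are made of parabolic arcs and cross both axes transversally. A passage through the half-plane $\pm\eta>0$ multiplies $|x|$ by
$$
\sqrt{(v_\pm+\kappa w)/(v_\pm-\kappa w)}>1.
$$
We can therefore fix a small $r$ such that the orbit of (A13) from $(-r,0)$ goes once around the origin, crosses the axes transversally, and returns to the negative axis strictly to the left of $-r$.

The same holds for (3) when $s$ is large and $W$ is near $w$. Indeed, in this neighborhood the fields are uniformly bounded and converge uniformly away from the axes. Near each crossing their normal components stay bounded away from zero. The time spent near the axes is thus uniformly small, and the orbits converge.

Close the orbit with the segment between its endpoints, obtaining a Jordan curve $C$. The flow crosses this segment outward, so the set of points of $K$ on or outside $C$ is trapping. For large $s$ and $W$ near $w$, all rest points lie inside $C$.

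By Lemma 1, with positive probability $L$ is a compact invariant set outside $C$. By the Poincaré–Bendixson theorem it then contains a cycle. That cycle surrounds a rest point, and hence surrounds $C$. Its diameter is at least $\Delta=r$. ∎

**Proof of Theorem 2.** (a) Assume (A1) and take $m=1$. Then $0<\kappa c_1=\kappa<1$. Equations (5) and (6) are solved by the number $w\in(0,1)$ in (A11) and by $\theta=\theta_0-\kappa/p$. Since $0<b<p+\kappa$ and $1-\kappa\ge p$, we have $0<\theta_0<1+\kappa/p$. As $\kappa<p$, this gives $|\theta|<1$. Apply Lemma 4 and Lemma 1(ii).

(b) Take $-1/m<A<0$, so that $R_m=S_m$ and $R_m(0)=0$. For $\alpha<1/m$ we have $P_m(B)=1-2(1-\alpha)^m$, which vanishes at $\alpha_m=1-2^{-1/m}<1/m$.

At $(\alpha,p,\kappa)=(\alpha_m,1,0)$, equations (5) and (6) have the solution $w=1-2\alpha_m\in(0,1)$, $\theta=0$. This solution depends continuously on $(\alpha,p,\kappa)$. The hypotheses of Lemma 4 therefore hold for all $\alpha$ near $\alpha_m$ and all small $\epsilon$, uniformly in $\delta<1/2$. Apply Lemma 4 and Lemma 1(ii) again. ∎

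**Proof of Theorem 3.** (a) We have $F>0$ on $(0,1]$. This follows from $\kappa<1$ if $S$ is the identity, and otherwise from strict concavity and $\kappa S'(0)=\kappa\bar c\le1$. The identity (A8), which holds for every $\mu$, gives $\dot H<0$ away from the origin. So the origin is the only nonempty compact invariant subset of $K$, and Lemma 1(i) gives convergence.

(b) The eigenvalues at the origin are $\kappa\bar c-1\pm ip\bar c$, so the origin is a source. By Lemma 5 and the Poincaré–Bendixson theorem, there is exactly one cycle, and every nonzero orbit in $K$ approaches it. It attracts from both sides and is therefore stable.

By Lemma 1(i), $L$ is almost surely either this cycle or the origin alone. The divergence at the origin is $2(\kappa\bar c-1)>0$, so Lemma 2 gives the second alternative probability zero. ∎
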